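# Transmitter-Receiver Energy Harvesting Without a Controller: The Exact Cost of No Feedback and a Sharp Feedback Threshold for Large Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A link is considered in which both the transmitter and the receiver harvest energy, and no controller sees both batteries. Harvests are bounded, i.i.d. over time with a known law, and possibly correlated across the two ends. The receiver cannot afford to stay on in every slot, and both battery capacities grow in proportion to $C$. Let $\sigma^2>0$ be the mean conditional variance of the receiver's harvest given the transmitter's. With no feedback, the smallest possible throughput loss is shown to be $(\kappa\sigma^2+o(1))/C$, where $\kappa$ is given by a variational formula. Feedback has a sharp threshold at $2\pi^2\sigma^2/C^2$ nats per slot. At any fixed fraction of this rate, the loss remains of order $1/C$, whatever the feedback link and code. At any fixed multiple above it, a Gaussian feedback link reduces the loss to $O(\ln^2C/C^2)$, while even an offline centralized controller loses $\Omega(1/C^2)$.

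## I. Introduction

A receiver that lives on harvested energy may be able to listen in only a fraction of the slots. Energy that the transmitter spends in any other slot is lost, and so is energy that the receiver spends listening to silence. The two nodes must therefore agree on a schedule. But the schedule that the receiver can afford depends on a battery that the transmitter cannot see.

Satpathi, Nagda and Vaze [1] found optimal offline and online policies for such a link with infinite batteries, and a competitive policy for finite batteries with random arrivals. Their decisions are all taken by a centralized controller. They close by asking how the nodes should learn about each other's batteries when there is none.

Doshi and Vaze [2] obtained half of an upper bound on the throughput without a controller, for unit batteries, Bernoulli arrivals and binary power. The closest work is by Sharma, Murthy and Vaze [3]. They give a battery-independent upper bound, and approach it for large batteries with a receiver that reports each crossing of its half-full mark. They also propose a policy with no feedback, bound its extra loss by a battery discharge probability, and find by simulation that this loss is small. These works give no lower bound on the loss caused by the lack of coordination. So they do not determine what a controller is worth, or how much feedback replaces it. For comparison, when only the transmitter harvests, a battery of size $C$ permits a loss of $O(\ln^2C/C^2)$ [4].

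In this paper we answer both questions for large batteries, bounded i.i.d. harvests, and an energy-limited receiver. As in [2], [3], performance is measured by long-run throughput. Let $\Delta(C,R)$ be the least loss, relative to infinite batteries, when the receiver conveys at most $R$ nats per slot to the transmitter. Under the assumptions of Section II, we prove that as $C\to\infty$, with $r$ fixed,

$$
\Delta(C,R)=\begin{cases}(\kappa\sigma^2+o(1))/C, & R=o(C^{-2}),\\[2pt] \Theta(1/C), & R=r/C^2,\ \ r<2\pi^2\sigma^2,\\[2pt] O(\ln^2C/C^2), & R=r/C^2,\ \ r>2\pi^2\sigma^2.\end{cases}\tag{1}
$$

Every policy, even an offline one, loses $\Omega(1/C^2)$. Thus the exponent of the loss jumps from $1$ to its centralized value $2$. The threshold depends on neither the rate function nor the SNR. The lower bounds cover every feedback mechanism, including noisy links, variable-length messages and signaling by timing. The last line of (1) is attained over a Gaussian link of capacity $R$. Correlation between the two harvests, listed as future work in [3], enters the constant and the threshold only through $\sigma^2$.

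For the constant $\kappa$, we measure the transmitter's uncertainty about the receiver's battery by a deviation measure of the kind used in risk analysis [5]. Harvest noise increases this measure, and without feedback it can be reduced only by losing throughput. The matching algorithm lowers the transmit power gradually over the slots in which the receiver is less likely to listen.

The threshold belongs to the family of data-rate theorems in control [6]. Leighton et al. [7] show that holding a system in a given steady state requires information at the rate at which the uncontrolled dynamics create entropy. For a diffusion, that rate is $\sigma^2/2$ times the Fisher information, and the least Fisher information on an interval of length $C$ is $4\pi^2/C^2$ [8]. This explains the constant in (1), and our converse uses the same entropy balance. Our problem has a further difficulty. The receiver sees its own battery and can regulate it with no feedback at all, so we must bound the entropy that it can remove per lost bit. We do so without assuming a steady state or a density.

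For achievability, we combine uncoded signaling over a Gaussian link, familiar from linear control [9], with the tangent drift of Brownian motion conditioned to stay in an interval [10].

## II. System Model

We use the slotted finite-battery setting of [1], with a common clock. In slot $t$, the transmitter uses power $p_t\ge0$, and the receiver is *on* ($a_t=1$) or *off* ($a_t=0$). The number of bits delivered is $a_tg(p_t)$. The rate function $g$ is continuous with $g(0)=0$. It is twice continuously differentiable on $(0,\infty)$, with $g'>0$ and $g''<0$.

At the end of slot $t$, the transmitter harvests energy $\mathcal E_t$ and the receiver harvests $\Gamma_t$, measured in slots of *on* time. The pairs $(\mathcal E_t,\Gamma_t)$ are nonnegative, bounded and i.i.d., with a known law satisfying

$$\mu=\mathbf E\,\mathcal E_t>0,\qquad \nu=\mathbf E\,\Gamma_t\in(0,1),\qquad \sigma^2=\mathbf E\,\mathrm{Var}(\Gamma_t\mid\mathcal E_t)>0 .$$

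The receiver's battery $X_t$ has capacity $C$. The transmitter's battery $Y_t$ has capacity $KC$, for a fixed $K>0$. The initial levels are deterministic. We require $a_t\le X_t$ and $p_t\le Y_t$, and

$$X_{t+1}=X_t-a_t+\Gamma_t-O_t,\qquad Y_{t+1}=Y_t-p_t+\mathcal E_t-O'_t,$$

where $O_t$ and $O_t'$ are the amounts lost to overflow.

At the start of slot $t$, the receiver may put a symbol $s_t$ on a *status link*, and the transmitter observes $z_t$. The link is any causal channel, so $z_t$ is drawn from a law that depends on $(s^t,z^{t-1})$. Its use is not charged to the batteries.

The nodes share a random seed $\omega$, and the receiver also has a private seed $\omega'$. The transmitter chooses $p_t$ from $(\omega,\mathcal E^{t-1},z^t)$. The receiver acts on its seeds, its past harvests, and any control bits delivered to it. Control bits are taken out of the $a_tg(p_t)$ delivered bits and do not count as data. Our lower bounds hold even if the receiver is told, for free, everything the transmitter knows.

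Let $\mathcal G=(\omega',\Gamma_1,\Gamma_2,\dots)$. The *feedback rate* of a policy, in nats per slot, is

$$\limsup_{T\to\infty}\frac1T\,I(\mathcal G;z^T\mid\omega,\mathcal E_1,\mathcal E_2,\dots).$$

For a noiseless link, this is at most the entropy rate of the symbols. The *Gaussian link* has $z_t=s_t+N_t$, with i.i.d. standard normal $N_t$ and $\limsup_T\frac1T\sum_{t\le T}\mathbf Es_t^2\le P$. By the chain rule, its feedback rate is at most its capacity $\frac12\ln(1+P)$.

Put $\bar p=\mu/\nu$ and $\mathcal T^*=\nu g(\bar p)$, which is the upper bound of [3]. The *loss* of a policy is

$$\Delta=\mathcal T^*-\liminf_{T\to\infty}\frac1T\,\mathbf E[\text{data bits delivered by slot }T].$$

We define $\Delta(C,R)$ as the infimum of the loss over all links and policies with feedback rate at most $R$. All asymptotics are for $C\to\infty$. The letter $c$ denotes positive constants that depend on neither $C$ nor the policy.

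## III. STRUCTURE OF THE THROUGHPUT LOSS

We price transmitter energy at $\lambda=g'(\bar p)$ and receiver time at $\alpha=g(\bar p)-\lambda\bar p>0$. Let $\beta=\lambda\bar p$. The waste in a slot is

$$j(p,a)=\lambda p+\alpha a-a\,g(p)\ \ge0 .$$

For $a\in\{0,1\}$, it vanishes only at $(0,0)$ and $(\bar p,1)$. We write $j_t=j(p_t,a_t)$.

**Lemma 1.** *Every policy has* $\Delta\ge\limsup_T\frac1T\sum_{t\le T}\mathbf E[j_t+\alpha O_t+\lambda O_t']$.

*Proof.* Sum $a_tg(p_t)=\lambda p_t+\alpha a_t-j_t$ over $t$, substitute the battery equations, and use $\lambda\mu+\alpha\nu=\mathcal T^*$. ∎

We first bound what a centralized controller can do.

**Theorem 1.** *Every policy, even one that knows both harvest sequences in advance, has loss $\Omega(1/C^2)$.*

*Proof.* Let $\Upsilon(w)=w^2/(1+|w|)$. This function is convex and even, and $\Upsilon(w_1+w_2+w_3)\le3\sum_i\Upsilon(w_i)$. Since $g$ is concave and $g''(\bar p)<0$, we have $j(p,a)\ge c\,\Upsilon(p-\bar pa)$. Hence

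$$j_t+\alpha O_t+\lambda O'_t\ge c\,\Upsilon(w_t),\qquad w_t=p_t+O_t'-\bar p(a_t+O_t).$$

Over any $n$ consecutive slots, $\sum w_t=\sum(\mathcal E_t-\bar p\Gamma_t)+O(C)$. The summands on the right are i.i.d. and centered, with variance at least $\bar p^2\sigma^2$. By the central limit theorem, $\mathbf E|\sum w_t|\ge C$ when $n$ is a large enough constant times $C^2$. By Jensen's inequality, the average of $\mathbf E\Upsilon(w_t)$ over these slots is at least $\Upsilon(C/n)=\Omega(1/C^2)$. Lemma 1 completes the proof. ∎

Now suppose the transmitter knows only that the receiver is *on* with probability $v$. Its expected waste is then at least

$$\ell(v)=\min_{p\ge0}\,[\lambda p+\alpha v-v\,g(p)].$$

The minimizer $q(v)$ is continuous and non-decreasing, with $q(0)=0$ and $q(1)=\bar p$. The function $\ell$ is concave, and $\ell'(v)=\alpha-g(q(v))$. Trying $p=0$ and $p=\bar p$ gives

$$0\le\ell(v)\le\min\{\alpha v,\ \beta(1-v)\}.\tag{2}$$

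Let $m=-\ell''$, which is a measure of mass $g(\bar p)$ on $(0,1)$. With $G(v,w)=\min(v,w)-vw$, we have $\ell(v)=\int G(v,w)\,m(dw)$. In particular, $\ell(1/2)>0$. The constant in (1) is

$$\kappa=\frac12\,\inf_{\psi}\Big(\int\psi\,dm\Big)\Big(\int_0^1\frac{dv}{\psi(v)}\Big),\tag{3}$$

where the infimum is over all concave $\psi:(0,1)\to(0,\infty)$.

**Example 1.** Let $g(p)=\ln(1+p)$ and $\bar p\ge16$. The Appendix shows that

$$\kappa=2\Big(1-\frac{c_*}{\sqrt{1+\bar p}}\Big)^2,\qquad c_*\approx0.806 .$$

For $g(p)=\frac12\log_2(1+p)$, divide by $2\ln2$.

Formula (3) will be used for the algorithm. For the converse we need its dual.

**Lemma 2.** *The infimum in (3) is attained, and $\kappa>0$. There is a minimizer $\psi_*$ such that $\int dv/\psi_*=\sqrt{2\kappa}$, $\int dv/\psi_*^2<\infty$, and*

$$\varphi(v):=\int_0^1\frac{G(v,w)}{\psi_*(w)^2}\,dw\ \le\ \ell(v)\qquad\text{for all }v\in[0,1].$$

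*Proof.* By scaling, the infimum of $\int\psi\,dm+\int dv/\psi$ equals $2\sqrt{2\kappa}$. A positive concave function satisfies $\psi(v)\ge\min(v,1-v)\sup\psi$, so a minimizing sequence is uniformly bounded. A subsequence therefore converges pointwise to a concave function $\psi_*$. By Fatou's lemma, $\psi_*$ is a minimizer, and in particular it is positive. Optimality under scaling gives $\int\psi_*dm=\int dv/\psi_*=\sqrt{2\kappa}$. Hence $\kappa>0$.

Let $\chi\ge0$ be bounded and concave. Compare $\psi_*$ with $\psi_*+\epsilon\chi$, and let $\epsilon\downarrow0$. Monotone convergence gives $\int\chi\,dm\ge\int\chi/\psi_*^2\,dv$. Now take $\chi=1$ and $\chi=G(v,\cdot)$. ∎

For $f\in\{\ell,\varphi\}$ and an integrable random variable $V$, define the *dispersion*

$$\mathcal D_f(V)=\int_{\mathbb R}f\big(\mathbf P(V>x)\big)\,dx .$$

The following properties are standard for deviation measures [5].

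**Lemma 3.** *The dispersion is shift invariant, positively homogeneous and subadditive. It is additive on non-decreasing functions of a common random variable. It satisfies $\mathcal D_f(V)\le\alpha\mathbf EV_++\beta\mathbf EV_-$. Finally, with $m_f=-f''$,*

$$\mathcal D_f(V)=\int\min_x\mathbf E\big[(V-x)_+-v(V-x)\big]\,m_f(dv),\tag{4}$$

*and the minimum is attained at the upper $v$-quantile $Q_V(v)$ of $V$.*

*Proof.* Let $F(y)=\mathbf P(V>y)$. Then $G(F,v)=\min\{v(1-F),(1-v)F\}$. The expectation in (4) is the integral of $v(1-F)$ over $y<x$, plus the integral of $(1-v)F$ over $y>x$. Its minimum is therefore $\int G(F(y),v)\,dy$, attained at $x=Q_V(v)$. This proves (4), and the first three properties follow from it.

By Fubini's theorem, $\mathcal D_f(V)=\int_0^1f'(v)Q_V(v)\,dv$. Quantiles of non-decreasing functions of a common variable add, which gives additivity. The upper bound follows from $f\le\ell$ and (2). ∎

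We also need to compare the unpredictable part of the harvest with a Gaussian variable.

**Lemma 4.** *Let $S=\sum_{t=1}^n(\Gamma_t-\mathbf E[\Gamma_t|\mathcal E_t])$. On an extended probability space, there is $\hat S\sim\mathcal N(0,n\sigma^2)$, independent of $(\mathcal E_1,\dots,\mathcal E_n)$, with $\mathbf E(S-\hat S)^2=O(\sqrt n)$.*

*Proof.* Skorokhod's theorem [11, Sec. 37] realizes any centered bounded $V$ as a Brownian motion $\mathsf W$ stopped at a time $\tau$, with $\mathbf E\tau=\mathbf EV^2$ and $\mathbf E\tau^2\le4\mathbf EV^4$. Take $\mathsf W$ independent of the $\mathcal E_t$. Embed the summands one after another, using their conditional laws given $\mathcal E_t$. The durations $\tau_t$ are i.i.d., with mean $\sigma^2$ and finite variance. With $\hat S=\mathsf W(n\sigma^2)$, we get $\mathbf E(S-\hat S)^2=\mathbf E|\sum\tau_t-n\sigma^2|=O(\sqrt n)$. ∎

## IV. LOWER BOUNDS WITH LIMITED FEEDBACK

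Both lower bounds rest on the fact that noise increases the uncertainty of a bounded variable at a definite rate. Let $h$ denote differential entropy. Let $N$ be a standard normal variable, independent of everything else.

**Lemma 5.** *For each $\epsilon>0$ there is $s_0>0$ such that, for every random variable $U\in[0,1]$ and every $0<s\le s_0$,*

$$\frac d{ds}\mathcal D_\varphi(U+\sqrt sN)\ge\kappa-\epsilon,\qquad\frac d{ds}h(U+\sqrt sN)\ge2\pi^2-\epsilon .$$

*Proof.* Let $\rho$ and $F$ be the density and survival function of $V=U+\sqrt sN$. Fix $\eta>0$, and put $\zeta=\mathbf P(\sqrt s|N|>\eta)$.

We have $\partial_sF=-\rho'/2$. Also, $\varphi'$ is bounded and $\varphi''=-1/\psi_*^2$. Integration by parts, followed by the Cauchy–Schwarz inequality on $[-\eta,1+\eta]$, gives

$$\frac d{ds}\mathcal D_\varphi(V)=\frac12\int\frac{\rho^2}{\psi_*(F)^2}\,dx\ \ge\ \frac1{2(1+2\eta)}\Big(\int_\zeta^{1-\zeta}\frac{dv}{\psi_*}\Big)^2 .$$

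For the entropy, put $\theta=\pi/(1+4\eta)$. Let $\chi(x)=2\theta\tan(\theta(x-\frac12))$ on $[-\eta,1+\eta]$, and extend it continuously by constants. On that interval, $2\chi'-\chi^2=4\theta^2$. De Bruijn's identity and the inequality $\int(\chi+\rho'/\rho)^2\rho\ge0$ give

$$2\frac d{ds}h(V)=\int\frac{\rho'^2}\rho\ \ge\ \mathbf E[2\chi'(V)-\chi(V)^2]\ \ge\ 4\theta^2-(4\theta^2+\sup\chi^2)\,\zeta .$$

In both bounds, choose $\eta$ small and then $s_0$ small. ∎

Fix $\epsilon>0$, and let $\delta=\min(1,s_0/2)$. Consider a policy with loss $\Delta$ and feedback rate at most $R$. Divide time into blocks $k=0,1,\dots$ of $n=\lfloor\delta C^2/\sigma^2\rfloor$ slots. Put $\delta'=n\sigma^2/C^2$, so that $\delta'\le\delta$ and $\delta'\to\delta$. Define

$$\mathcal F_k=\sigma(\omega,z^{kn},\mathcal E_1,\mathcal E_2,\dots),\qquad U_k=X_{kn+1}/C,$$

$$R_k=I(\mathcal G;\mathcal F_{k+1}\mid\mathcal F_k),\qquad L_k=\sum_{t\in\text{block }k}\mathbf E[j_t+\alpha O_t].$$

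By the chain rule and Lemma 1, the long-run averages of $R_k$ and $L_k$ are at most $nR$ and $n\Delta$.

For $t$ in block $k$, let $v_t=\mathbf P(a_t=1\mid\mathcal F_{k+1})$. Since $p_t$ is $\mathcal F_{k+1}$-measurable,

$$\mathbf E\,j_t\ge\mathbf E\,\ell(v_t).\tag{5}$$

Apply Lemma 4 to block $k$, drawing $\hat S_k$ from its conditional law given that block's harvests, with fresh randomness. Then $Z_k=\hat S_k/C\sim\mathcal N(0,\delta')$ is independent of $(U_k,\mathcal F_k)$. The battery equation becomes

$$U_k+Z_k=U_{k+1}+A_k+e_k-\frac1C\sum_{t\in\text{block }k}\mathbf E[\Gamma_t|\mathcal E_t],\tag{6}$$

where

$$A_k=\frac1C\sum_{t\in\text{block }k}(a_t+O_t),\qquad e_k=\frac{\hat S_k-S_k}C .$$

The last term of (6) is $\mathcal F_0$-measurable, and $\mathbf E|e_k|=o(1)$ uniformly in $k$.

The pair $(U_k,Z_k)$ is a function of $\mathcal G$, $\mathcal F_k$ and the fresh randomness. Data processing therefore gives

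$$I(U_k,Z_k,N;\mathcal F_{k+1}\mid\mathcal F_k)\le R_k.\tag{7}$$

**Theorem 2.** *If $R=o(C^{-2})$, then $\liminf C\,\Delta(C,R)\ge\kappa\sigma^2$.*

*Proof.* Write $\mathcal D(V|\mathcal F)$ for the expected $\varphi$-dispersion of the conditional law of $V$ given $\mathcal F$. Let $V=U_k+Z_k$. By Lemma 3, $\mathcal D_\varphi(U+\sqrt sN)$ is continuous at $s=0$. Integrating Lemma 5 then gives

$$\mathcal D(V|\mathcal F_k)\ge\mathcal D(U_k|\mathcal F_k)+\delta'(\kappa-\epsilon).$$

Next, consider $\mathbf E\,|\mathbf P(V>x|\mathcal F_{k+1})-\mathbf P(V>x|\mathcal F_k)|$. By Pinsker's inequality and (7), it is at most $\sqrt{R_k/2}$. It is also at most

$$2\min\{\mathbf P(V>x),\mathbf P(V\le x)\}\le2e^{-\mathrm{dist}(x,[0,1])^2/2}.$$

Integrate the geometric mean of these two bounds over $x$. Since $\varphi$ is Lipschitz,

$$\mathcal D(V|\mathcal F_{k+1})\ge\mathcal D(V|\mathcal F_k)-cR_k^{1/4}.$$

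Finally, apply Lemma 3 to (6), conditionally on $\mathcal F_{k+1}$. The dispersion of $a_t$ is $\varphi(v_t)\le\ell(v_t)$, and $\mathcal D(O_t|\mathcal F_{k+1})\le\alpha\mathbf EO_t$. So by (5),

$$\mathcal D(V|\mathcal F_{k+1})\le\mathcal D(U_{k+1}|\mathcal F_{k+1})+L_k/C+o(1).$$

Combine the three inequalities for $\mathcal D$ and average over $k$. The bounded terms $\mathcal D(U_k|\mathcal F_k)$ telescope, and Jensen's inequality gives

$$n\Delta/C\ \ge\ \delta'(\kappa-\epsilon)-c(nR)^{1/4}-o(1).$$

Here $nR\to0$ and $n/C=\delta'C/\sigma^2$. Since $\epsilon$ was arbitrary, the claim follows. ∎

The next theorem uses entropy in place of dispersion. Its first step is a continuity estimate for smoothed entropy, following an idea of Polyanskiy and Wu [12].

**Theorem 3.** *If $r<2\pi^2\sigma^2$, then $\liminf C\,\Delta(C,r/C^2)>0$.*

*Proof.* Choose $\epsilon<2\pi^2-r/\sigma^2$, and let $W_k=A_k-\mathbf E[A_k|\mathcal F_{k+1}]+e_k$. By (6), the variables $U_k+Z_k$ and $U_{k+1}+W_k$ differ by an $\mathcal F_{k+1}$-measurable shift.

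Concavity gives $\ell(v)\ge2\ell(\frac12)\,v(1-v)$. Hence

$$\mathbf E|a_t-v_t|=2\,\mathbf E[v_t(1-v_t)]\le\mathbf E\,\ell(v_t)/\ell(\tfrac12).$$

Also, $\mathbf E|O_t-\mathbf E[O_t|\mathcal F_{k+1}]|\le2\mathbf EO_t$. Together with (5), these give

$$\mathbf E|W_k|\le cL_k/C+o(1).\tag{8}$$

By (6), we can also write

$$W_k=U_k-U_{k+1}+Z_k-\mathbf E[U_k-U_{k+1}+S_k/C\mid\mathcal F_{k+1}].$$

Thus $\mathbf EW_k^4\le c$. By Hölder's inequality, $\mathbf E|W_k|+\mathbf EW_k^2\le c(\mathbf E|W_k|)^{2/3}$.

Let $h_k=h(U_k+\sqrt\delta N\mid\mathcal F_k)$. It lies between the entropies of Gaussian variables with variances $\delta$ and $\delta+1$.

Put $V=U_{k+1}+\sqrt\delta N$, and let $\rho$ be its conditional density given $\mathcal F_{k+1}$. This is a Gaussian mixture with centers in $[0,1]$, so $|(\ln\rho)'(x)|\le(|x|+1)/\delta$. Since relative entropy is nonnegative,

$$
\begin{aligned}
h(V+W_k\mid\mathcal F_{k+1})&\le-\mathbf E\ln\rho(V+W_k)\\
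&\le h_{k+1}+\delta^{-1}\,\mathbf E\big[|W_k|\,(|V|+|W_k|+1)\big]\\
&\le h_{k+1}+c(\mathbf E|W_k|)^{2/3}.
\end{aligned}
$$

The last step uses the independence of $N$ and $W_k$.

On the other hand, shift invariance, (7) and Lemma 5 give

$$
\begin{aligned}
h(V+W_k\mid\mathcal F_{k+1})&=h(U_k+Z_k+\sqrt\delta N\mid\mathcal F_{k+1})\\
&\ge h(U_k+\sqrt{\delta+\delta'}\,N\mid\mathcal F_k)-R_k\\
&\ge h_k+\delta'(2\pi^2-\epsilon)-R_k .
\end{aligned}
$$

Average over $k$, using (8), Jensen's inequality and $nR=\delta'r/\sigma^2$. We obtain

$$c\,\big(n\Delta/C+o(1)\big)^{2/3}\ge\delta'\,(2\pi^2-\epsilon-r/\sigma^2).$$

The right side tends to a positive constant, and $n\Delta/C=\delta'C\Delta/\sigma^2$. ∎

*Discussion:* A correction to the schedule that both nodes know about can be absorbed by a small change of power, which has a second-order cost. A correction that the receiver makes alone has a first-order cost, by (5). Theorem 3 shows that below the threshold, a constant fraction of the harvest noise must be absorbed in the second way.

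## V. ASYMPTOTICALLY OPTIMAL ALGORITHM WITH NO FEEDBACK

### A. Frames

Both of our algorithms use the same frame structure. Let $C^{3/2}\le n\le C^2$ and $D=\lceil A\sqrt{n\ln C}\rceil$, where $A$ is a large constant. Time is divided into *runs*. A run consists of $\lceil C^2\rceil$ idle slots, followed by $M=\lceil C^3\rceil$ frames of $n$ slots each.

During the frames, each node tracks a *nominal* battery level by adding its harvests and subtracting its use, without truncation. The nominal levels start at $KC/2$ for the transmitter and at $C/2+x_1$ for the receiver. The algorithm chooses $x_1$.

Let $n_1$ be the integer nearest to $n\nu$. Let $n_{k+1}$ be the integer nearest to $\sum_{t\in\text{frame }k}\mathbf E[\Gamma_t|\mathcal E_t]$. The transmitter sends $n_k$ in a header at the start of frame $k$. If the two harvests are independent, then $n_k=n_1$ and this header is not needed.

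We rank slots within a frame as follows. The first $n_0=n_1-2D$ ranks form the *core*. They are spread evenly, so that the first $t$ slots of the frame contain $\lfloor tn_0/n\rfloor$ of them. The next $4D$ ranks are other slots in the second half of the frame. This is possible for large $C$, because $\nu<1$ and $D=o(n)$.

For each frame, an algorithm specifies an integer $u_k$ and powers $P_{k,i}\in[0,\bar p]$ for $-D<i\le D$. By mid-frame, the receiver must know $u_k$ and the transmitter must know the $P_{k,i}$. Headers take $O(\ln C)$ bits per frame and travel in the first core slots.

- The receiver is *on* in ranks $1,\dots,n_k+u_k$.
- In the core, the transmitter uses power $\bar p+(\bar Y_k-KC/2)/n_0$, where $\bar Y_k$ is its nominal level at the start of the frame.
- It uses power $\bar p$ in ranks $n_0+1,\dots,n_k-D$, power $P_{k,i}$ in rank $n_k+i$, and no power elsewhere.

Let $x_k$ be the receiver's nominal level at the start of frame $k$, minus $C/2+n_k-n_1$. Then

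$$x_{k+1}=x_k-u_k+\xi_k,\qquad\xi_k=\sum_{t\in\text{frame }k}\Gamma_t-n_{k+1}.\tag{9}$$

The $\xi_k$ are i.i.d. Each is within $1/2$ of the sum $S$ of Lemma 4 for its frame. The receiver learns $\xi_k$ from the header of frame $k+1$.

A node stops for the rest of the run if it lacks energy, misses a header, or finds that $|u_k|>D$ or $|n_k-n_1|>D$. The *ideal run* continues the recursions for $x_k$ and $u_k$ regardless of such events.

**Lemma 6.** *There is a constant $c_0$, depending only on the harvest law, such that the following holds for each large enough $A$. Suppose $c_0D\le\min(1,K)\,C/4$, and put $H=C/2-c_0D$. Suppose that, with probability $1-O(C^{-3})$, the ideal run has $|u_k|\le D$ and $|x_k|\le H+D$ for all $k\le M$. Then*

$$\Delta\le\frac1{nM}\sum_{k=1}^M\mathbf EJ_k+O\Big(\frac{\ln C}n\Big),\qquad J_k=\sum_{-D<i\le D}j\big(P_{k,i},\mathbf 1\{i\le u_k\}\big).$$

*Proof.* Call a run good if three conditions hold:

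1. The stated bounds on $u_k$ and $x_k$ hold.
2. Both batteries fill during the idle slots.
3. Within each frame, all centered partial sums of $\mathcal E_t$, $\Gamma_t$ and $\mathbf E[\Gamma_t|\mathcal E_t]$ have modulus at most $D-1$.

There are $O(C^5)$ such sums. By Hoeffding's inequality, for large $A$, a run is good with probability $1-O(C^{-3})$, whatever the past.

In a good run, $|n_k-n_1|\le D$, and

$$\bar Y_{k+1}-KC/2=\sum_{t\in\text{frame }k}\mathcal E_t-(n_k-D)\bar p-\sum_iP_{k,i}=O(D).$$

Since the core is spread evenly, the receiver uses $t\nu+O(D)$ and the transmitter uses $t\mu+O(D)$ in the first $t$ slots of a frame. The implied constants depend only on the harvest law. For suitable $c_0$, the nominal levels therefore always cover the next action and never exceed the capacities. By induction, the true levels are at least the nominal ones, so neither node stops.

The core power is $\bar p+O(D/n)$. The waste in the core is thus $O(D^2/n)=O(\ln C)$ per frame, as is the cost of the headers. The remaining waste is $J_k\ge0$. Each node spends all but $O(C)$ of what it harvests during the frames. A good run therefore delivers at least

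$$\sum_{t\in\text{frames}}(\lambda\mathcal E_t+\alpha\Gamma_t)-O(C)-\sum_kJ_k-O(M\ln C)$$

data bits. Take expectations and divide by the length of the run. Bad runs cost $O(C^{-3})$ per slot, and idle slots cost $O(C^{-5/2})$. Both costs are $O(\ln C/n)$. ∎

### B. Algorithm TAPER

*Idea:* The receiver keeps the distribution of its battery fixed, by listening in a few more or a few fewer slots in each frame. The transmitter knows how likely each rank is to be heard, and chooses its power accordingly.

Take $n=\lceil C^{3/2}\rceil$, so that $2H=(1-o(1))C$. Let $\psi$ be concave, positive and Lipschitz on $[0,1]$. Rescale it to

$$\psi_C=\frac{\psi}{2H}\int_0^1\frac{dv}{\psi(v)},$$

and define $Q(v)=H-\int_0^vdw/\psi_C(w)$.

Let $y\in[-H,H]$ be a random variable with upper quantile function $Q$. If $F$ is its survival function, then its density is $\rho=\psi_C(F)$ on $(-H,H)$. Let $\xi$ be an independent copy of $\xi_1$, and let $\tilde F$ be the survival function of $y+\xi$. The non-decreasing map $\Phi=Q\circ\tilde F$ carries the law of $y+\xi$ to the law of $y$.

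*Step 1:* The receiver draws $x_1=y_1$ from the law of $y$, and sets $d_1=0$.

*Step 2:* In frame $k\ge2$, it computes $y_k=\Phi(y_{k-1}+\xi_{k-1})$ and $d_k=y_{k-1}+\xi_{k-1}-y_k$. In every frame, it uses
$$u_k=\lfloor d_1+\dots+d_k\rfloor-\lfloor d_1+\dots+d_{k-1}\rfloor .$$

*Step 3:* The transmitter uses the precomputed powers $P_{k,i}=q(\mathbf P(u_k\ge i))$, where the probability refers to the ideal run.

The next lemma bounds the dispersion of the corrections. Its first step is the known fact that adding independent noise makes a log-concave variable more dispersed [13].

**Lemma 7.** *For $k\ge2$,*
$$\mathcal D_\ell(d_k)\le\tfrac12\mathrm{Var}(\xi)\int\psi_C\,dm+O(n^{3/2}/C^2).$$

*Proof.* Every $y_k$ has the law of $y$. By Jensen's inequality, the density of $y+\xi$ satisfies

$$\mathbf E\rho(x-\xi)\le\mathbf E\,\psi_C(F(x-\xi))\le\psi_C(\tilde F(x)).$$

Hence the Lipschitz map $\Phi$ has $0\le\Phi'\le1$ almost everywhere. Both $\Phi(x)$ and $x-\Phi(x)$ are therefore non-decreasing. By the additivity in Lemma 3,

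$$\mathcal D_\ell(d_k)=\mathcal D_\ell(y+\xi)-\mathcal D_\ell(y).$$

By shift invariance, we may center $\xi$ in this expression. Use $x=Q(v)$ in (4) for both terms. The difference is then at most

$$\int\mathbf E[\Psi_v(\xi)-\Psi_v(0)]\,m(dv),\qquad\Psi_v(z)=\mathbf E(y+z-Q(v))_+ .$$

The density $\rho$ is $O(C^{-2})$-Lipschitz on its support and vanishes elsewhere. Thus

$$\Psi_v''(z)=\rho(Q(v)-z)\le\psi_C(v)+O(|z|/C^2).$$

Taylor's formula and $\mathbf E|\xi|^3=O(n^{3/2})$ complete the proof. ∎

**Theorem 4.** *For each $\epsilon>0$, TAPER with a suitable $\psi$ uses no feedback and has loss at most $(\kappa\sigma^2+\epsilon)/C$ for all large $C$. Consequently, the first two lines of (1) hold.*

*Proof.* We first check the hypothesis of Lemma 6. By (9), $x_k$ is within $1$ of $y_k+d_k$. So $|x_k|\le H+|\xi_{k-1}|+1$ for $k\ge2$. Also, $|u_k-d_k|<1$.

Among all couplings of two laws on the line, the monotone coupling minimizes the expectation of every convex function of the difference [14, Sec. 2.2]. Hence $\mathbf E\cosh(sd_k)\le\mathbf E\cosh(s\xi)$ for all $s$. Both $\xi_k$ and $d_k$ therefore have sub-Gaussian tails on the scale $\sqrt n$. A union bound gives the hypothesis for large $A$.

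By the choice of the powers and Lemma 3,

$$\mathbf EJ_k=\sum_{-D<i\le D}\ell\big(\mathbf P(u_k\ge i)\big)\le\mathcal D_\ell(u_k)\le\mathcal D_\ell(d_k)+O(1).$$

Since $\mathrm{Var}(\xi)=n\sigma^2+O(\sqrt n)$, Lemmas 6 and 7 give

$$\Delta\le\frac{\sigma^2}{2C}\Big(\int\psi\,dm\Big)\Big(\int\frac{dv}\psi\Big)+o(1/C).$$

Now take $\psi(v)=\psi_*(\eta+(1-2\eta)v)$. This function is concave, positive and Lipschitz on $[0,1]$. As $\eta\downarrow0$, both integrals tend to $\sqrt{2\kappa}$. The matching lower bounds are Theorems 2 and 3. ∎

*Discussion:* When the two harvests are independent, TAPER exchanges no control information in either direction. It is nevertheless optimal to first order among all policies with feedback rate $o(C^{-2})$.

## VI. ALGORITHM FOR A GAUSSIAN STATUS LINK

*Idea:* Once per frame, the receiver sends the correction it would like to make, uncoded. The transmitter adopts the noisy value that it hears and announces it, so the two nodes agree on the schedule. The link noise becomes additional battery noise, which is corrected in later frames.

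Take $n=\lfloor\delta C^2/\ln C\rfloor$ for a small constant $\delta>0$. Then $D\le A\sqrt\delta\,C+1$. Let $H$ be as in Lemma 6, and put $\gamma=\sigma\sqrt n$ and $\theta=\pi/(2H)$.

Define the barrier $B(y)=-4\ln\cos(\theta y)$ for $|y|<H$, and $B(y)=\infty$ otherwise. Let

$$\hat B(x)=\min_y\big[B(y)+(x-y)^2/\gamma^2\big].$$

The minimizer $y(x)$ is the unique solution in $(-H,H)$ of

$$x-y=2\gamma^2\theta\tan(\theta y).\tag{10}$$

The function $\hat B$ is convex, with $\hat B'(x)=2(x-y(x))/\gamma^2$.

*Algorithm TAN:* Start with $x_1=0$. In frame $k$, proceed as follows.

*Step 1:* After learning $n_k$, the receiver computes $y_k=y(x_k)$. It sends the single symbol $s_k=(x_k-y_k)/\gamma$, and sends zero in all other slots.

*Step 2:* The transmitter observes $s_k+N_k$. It lets $u_k$ be the integer nearest to $\gamma(s_k+N_k)$, and sends $u_k$ in a header.

*Step 3:* The transmitter uses $P_{k,i}=\bar p\,\mathbf 1\{i\le u_k\}$.

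With these powers, $J_k=0$. It remains to bound the corrections and the power spent on the status link.

**Lemma 8.** *(a) For all $x$, $|x-y(x)|\le(|x|-H)_++2\gamma$.*

*(b) If $|y|<H$ and $Z\sim\mathcal N(0,2\gamma^2)$, then $\mathbf E\hat B(y+Z)\le B(y)+4\theta^2\gamma^2$.*

*Proof.* (a) By symmetry, let $x\ge0$, so that $0\le y(x)\le x$. Since $\tan(\theta y)=\cot(\theta(H-y))$, equation (10) gives $x-y\le2\gamma^2/(H-y)$. If $H-y\ge\gamma$, this is at most $2\gamma$. Otherwise, $x-y\le(x-H)_++\gamma$.

(b) We use Talagrand's inequality [15]. It states that if $V$ is Gaussian, and the law of $V'$ has relative entropy $\mathsf K$ with respect to the law of $V$, then the two can be coupled with $\mathbf E(V-V')^2\le2\,\mathrm{Var}(V)\,\mathsf K$.

Let $V=y+Z$ and $\zeta=\mathbf Ee^{-B(V)/4}$. Let $V'$ have density $e^{-B/4}/\zeta$ with respect to the law of $V$. Then $\mathsf K=-\mathbf EB(V')/4-\ln\zeta$, and

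$$\mathbf E\hat B(V)\le\mathbf EB(V')+\mathbf E(V-V')^2/\gamma^2\le\mathbf EB(V')+4\mathsf K=-4\ln\zeta .$$

To bound $\zeta$, let $\mathsf W$ be a Brownian motion started at $y$. The martingale $e^{\theta^2t/2}\cos(\theta\mathsf W_t)$ vanishes when $\mathsf W$ exits $(-H,H)$. Stop it at the exit time or at time $2\gamma^2$, whichever is earlier. Since the cosine is positive inside the interval,

$$\cos(\theta y)\le e^{\theta^2\gamma^2}\,\mathbf E\big[\cos(\theta V)\,\mathbf 1\{|V|<H\}\big]=e^{\theta^2\gamma^2}\zeta .$$

Hence $-4\ln\zeta\le B(y)+4\theta^2\gamma^2$. ∎

**Theorem 5.** *Let $r>2\pi^2\sigma^2$. For suitable $A$ and $\delta$ and all large $C$, TAN operates over a Gaussian link of capacity $r/C^2$, and its loss is $O(\ln^2C/C^2)$.*

*Proof.* In the ideal run, (9) shows that $x_{k+1}$ is within $1/2$ of $y_k+\xi_k-\gamma N_k$. Together with Lemma 8(a), this gives

$$|x_{k+1}|\le H+|\xi_k|+\gamma|N_k|+1,\qquad|u_k|\le(|x_k|-H)_++2\gamma+\gamma|N_k|+1 .$$

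The variables $\xi_k$ and $\gamma N_k$ are sub-Gaussian on the scale $\sqrt n$. The probability hypothesis of Lemma 6 therefore holds for a large $A$ that does not depend on $\delta$.

Fix this $A$, and fix $\epsilon\in(0,1)$ with $2\pi^2\sigma^2<(1-\epsilon)^3r$. Choose $\delta$ so small that $c_0D\le\min(1,K)C/4$ and $2H\ge(1-\epsilon)C$ for large $C$. Since $J_k=0$, Lemma 6 gives $\Delta=O(\ln C/n)=O(\ln^2C/C^2)$.

We now bound the power. By Lemma 4, we can write

$$x_{k+1}=y_k+Z_k+e_k,$$

where $Z_k=\hat S_k-\gamma N_k\sim\mathcal N(0,2\gamma^2)$ is independent of $y_k$, and $\mathbf Ee_k^2=O(\sqrt n)$. By convexity of $\hat B$,

$$
\begin{aligned}
s_{k+1}^2+B(y_{k+1})=\hat B(x_{k+1})&\le\hat B(y_k+Z_k)+2s_{k+1}e_k/\gamma\\
&\le\hat B(y_k+Z_k)+\epsilon s_{k+1}^2+e_k^2/(\epsilon\gamma^2).
\end{aligned}
$$

Taking expectations and using Lemma 8(b),

$$(1-\epsilon)\,\mathbf Es_{k+1}^2+\mathbf EB(y_{k+1})\le\mathbf EB(y_k)+4\theta^2n\sigma^2+O(n^{-1/2}).$$

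We have $s_1=B(y_1)=0$ and $B\ge0$. All terms are thus finite by induction, and the inequality telescopes. The average power per slot in the ideal run is at most

$$\frac{4\theta^2\sigma^2+O(n^{-3/2})}{1-\epsilon}\le\frac{4\pi^2\sigma^2+o(1)}{(1-\epsilon)^3C^2}\le\frac{2r}{C^2}$$

for large $C$.

In the actual run, the receiver sends the ideal symbols until it stops, and sends zero afterwards. Its power is therefore no larger. A Gaussian link of capacity $r/C^2$ allows power $e^{2r/C^2}-1\ge2r/C^2$. ∎

*Discussion:* Theorem 5 completes the proof of (1). The status symbols have average energy $O(1/\ln C)$, so the transmitter hears mostly noise, and the link noise doubles the variance that the receiver's battery must absorb. Yet by Theorem 3, no code over any link has a lower threshold.

## VII. Conclusions

For bounded i.i.d. harvests, an energy-limited receiver and large batteries, we have determined the first-order cost of removing the controller assumed in [1]. Without feedback, the optimal loss is asymptotically $\kappa\sigma^2/C$. Feedback changes its order at the rate $2\pi^2\sigma^2/C^2$. Above that rate, two separate nodes come within a factor $O(\ln^2C)$ of the loss of an offline controller.

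We have not found the constant in the $1/C$ loss for $0<r<2\pi^2\sigma^2$, or the behavior exactly at the threshold. It also remains open whether the factor $\ln^2C$ can be removed, and whether a noiseless digital link can attain the same threshold as the Gaussian link.

## Appendix: Proof of Example 1

For $g(p)=\ln(1+p)$, we have $\lambda=1/(1+\bar p)$ and $q(v)=(v/\lambda-1)_+$. Hence $m(dv)=\mathbf 1\{v>\lambda\}\,dv/v$.

Let $b\approx0.3537$ be a root in $(0.353,0.355)$ of

$$\frac{\ln(1/b)-1+b}{(1-b)^2}=1-e^{-1/b}.$$

Such a root exists because the difference of the two sides changes sign on that interval. Put $v_0=\lambda e^{1/b}$. Since $e^{1/b}<17\le1+\bar p$, we have $v_0<1$. Define

$$\psi(v)=\begin{cases}\sqrt{v_0}\,\big(b+(1-b)v/v_0\big),&v\le v_0,\\ \sqrt v,&v\ge v_0.\end{cases}$$

This function is concave because $b<1/2$.

Let $f(v)=\psi(v)^{-2}-\mathbf 1\{v>\lambda\}/v$. It vanishes for $v\ge v_0$, and direct integration gives

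$$\int f=\frac1b-\ln\frac{v_0}\lambda=0,\qquad\int vf=v_0\,\frac{\ln(1/b)-1+b}{(1-b)^2}-(v_0-\lambda)=0 .$$

We have $f>0$ on $(0,\lambda)$. On $(\lambda,v_0)$, $f$ has the sign of $v-\psi(v)^2$, which is concave there and vanishes at $v_0$. Since $\int f=0$, there is $v_1\in(\lambda,v_0]$ such that $f\le0$ on $(\lambda,v_1)$ and $f\ge0$ elsewhere.

Let $\chi$ be any positive concave function. Subtract from it the affine function that agrees with it at $\lambda$ and $v_1$. The difference is nonnegative on $(\lambda,v_1)$ and nonpositive elsewhere. Since $f$ integrates affine functions to zero, it follows that $\int\chi f\le0$. That is, $\int\chi\,dm\ge\int\chi/\psi^2$. By the Cauchy–Schwarz inequality,

$$\Big(\int\chi\,dm\Big)\Big(\int\frac1\chi\Big)\ge\Big(\int\frac\chi{\psi^2}\Big)\Big(\int\frac1\chi\Big)\ge\Big(\int\frac1\psi\Big)^2 .$$

Equality holds for $\chi=\psi$, because $\psi$ is affine on the support of $f$. Therefore

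$$\kappa=\frac12\Big(\sqrt{v_0}\,\frac{\ln(1/b)}{1-b}+2-2\sqrt{v_0}\Big)^2=2\Big(1-\frac{c_*}{\sqrt{1+\bar p}}\Big)^2,$$

where $c_*=e^{1/(2b)}\Big(1-\dfrac{\ln(1/b)}{2(1-b)}\Big)\approx0.806$. ∎
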